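\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\JS}{D_{\mathrm{JS}}^{\alpha_1,\alpha_2}(P'_Z\|P_Z)}
\newcommand{\R}{R_Z^{\alpha_1}}
\newcommand{\gap}{\Delta L^{\mathrm{avg}}}

\title{A Coin-Toss Proof of the Jensen-Shannon Bound\\ on Transfer Generalization Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A transfer learner is trained, at least in part, on one data distribution and evaluated on another. Jose and Simeone bounded its average generalization gap in terms of $(i)$ an $(\alpha_1,\alpha_2)$-Jensen-Shannon (JS) divergence between the two distributions; and $(ii)$ the mutual information between the learner's output and each training sample. Existing arguments estimate the test loss and the training loss separately, and then combine the estimates. This work proves the bound with a single estimate. After training, a biased coin selects either a fresh test sample or a training sample. The gap, the information term and the constant in the bound are three averages in this experiment, and one use of $1+x\le e^x$ relates them. The proof needs no auxiliary lemma, treats source and target samples together, and keeps the original assumptions and constants. It also yields the accompanying bounds on the excess risk and for losses with bounded cumulant generating function.
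\end{abstract}

\section{Introduction}
In \textit{transfer learning}, a model intended for a \textit{target domain} is fitted to data that come wholly or partly from a \textit{source domain}. Its training loss can therefore be misleading for two reasons: the model depends on the training samples, and these samples need not follow the target distribution. The \textit{transfer generalization gap}, namely the target population loss minus the training loss, measures both effects.

For a single domain, Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu} controlled the first effect by mutual information, and Bu \textit{et al.} \cite{bu} refined this approach to individual samples. Wu \textit{et al.} \cite{wu} accounted for the second effect by the Kullback-Leibler (KL) divergence between the domains, which can be infinite when their supports differ. Shui \textit{et al.} \cite{shui} used the JS divergence instead, for a fixed model. Jose and Simeone \cite[Thm.~III.1]{jose} then obtained a bound for arbitrary learners in terms of a two-parameter JS divergence. Their theorem is the subject of this paper.

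The proof in \cite{jose} compares the test loss and the training loss, one at a time, with the mean loss under a reference distribution. It rests on a lemma containing three exponential inequalities, obtained by four changes of measure. These inequalities are paired with matched multipliers and optimized, once for source samples and again for target samples.

The shortest earlier route known to us is the auxiliary distribution method of Aminian \textit{et al.} \cite[Thm.~1 and Prop.~1]{aminian}. These two results are stated for a single domain, but their proofs adapt to the reference distribution of \cite{jose}. Both apply the Donsker-Varadhan formula twice per sample. In the first, the two estimates are optimized separately, and a weighted Cauchy-Schwarz inequality is then needed to reach the JS form. In the second, their multipliers are matched, for each sign, before the estimates are added.

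\subsection{Contributions}
We prove the theorem of Jose and Simeone without splitting the gap into a test part and a training part. The gap of one sample is written as the correlation between the loss and a two-valued random variable $T$. The constant in the theorem is then $\E[T^2]$, and the JS and mutual information terms together form \emph{one} KL divergence. What remains is one change of measure and one quadratic polynomial, so there are no estimates to match or combine. The target-domain term is the case of a fair coin. The complete proof is in Appendix~\ref{app:main}.

The simplification lies in this reduction; the tools are known. Random train/test selectors underlie the framework of Steinke and Zakynthinou \cite{steinke}. The closest precedent is due to Wang and Mao \cite[Lemma~4.1]{wang}, who write the single-domain gap as a correlation between one loss and a fair sign. Lu \textit{et al.} \cite{lu} allow unequal train/test proportions. In these works, the selector chooses the training set among identically distributed samples. Our coin is tossed after training, and its two candidates may have different distributions. The values of $T$ are signed inverse-probability weights \cite{horvitz}, and the reading of a weighted JS divergence as information about a biased bit is classical \cite{lin}. We place the log-density in the exponent as Hellstr\"om and Durisi do \cite{hellstrom}, and finish with the discriminant argument of \cite{xu}. A related inequality between covariance and mutual information appears in \cite[Thm.~7]{liang}. None of these results is assumed in our proofs.

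\section{Problem Formulation}
We work in the setting of \cite{jose}. The training set $Z^M=(Z_1,\dots,Z_M)$ has independent entries. The first $\beta M$ follow the source distribution $P_Z$, and the others follow the target distribution $P'_Z$. We write $P_{Z_i}$ for the distribution of $Z_i$. A learner $P_{W|Z^M}$ outputs a model $W$, with marginal distribution $P_W$. Juxtaposed marginal distributions denote product measures, and logarithms are natural.

Given a measurable loss $l(w,z)\ge0$ and a weight $\gamma\in[0,1]$, the \textit{population loss} and the \textit{weighted training loss} are
\begin{equation}
L_g(w)=\E_{P'_Z}[l(w,Z)],\qquad L_t(w|Z^M)=\sum_{i=1}^M c_i\,l(w,Z_i),
\end{equation}
where $c_i=\gamma/(\beta M)$ for source samples and $c_i=(1-\gamma)/((1-\beta)M)$ for target samples. When $\beta=1$, we take $\gamma=1$. The transfer generalization gap and its average are
\begin{equation}
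\Delta L(w|Z^M)=L_g(w)-L_t(w|Z^M),\qquad \gap=\E[\Delta L(W|Z^M)].
\end{equation}
Samples with $c_i=0$ are omitted from all sums. A bound that still contains an infinite divergence or mutual information is regarded as vacuous.

\section{JS Divergence-Based Bounds via a Biased Coin}
In this section, we state the bound and its consequences. Fix $\alpha_1\in[0,1]$, and let $\R=\alpha_1P_Z+(1-\alpha_1)P'_Z$. Recall that an integrable random variable $Y$ is $\sigma^2$-sub-Gaussian if $\E[e^{t(Y-\E Y)}]\le e^{t^2\sigma^2/2}$ for all real $t$. The main theorem of \cite{jose} uses the first of the following assumptions, and the second is offered there as an alternative.

\begin{assumption}\label{as:1}
When $(W,Z)\sim P_W\R$, the variable $l(W,Z)$ is $\sigma^2$-sub-Gaussian.
\end{assumption}
\begin{assumption}\label{as:2}
When $Z\sim\R$, the variable $l(w,Z)$ is $\sigma^2$-sub-Gaussian for every $w$.
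\end{assumption}

Define the centered loss $f(w,z)=l(w,z)-m(w)$. Here $m$ is the constant $\E_{P_W\R}[l(W,Z)]$ under Assumption~\ref{as:1}, while $m(w)=\E_{\R}[l(w,Z)]$ under Assumption~\ref{as:2}. In either case,
\begin{equation}\label{eq:mgf}
\E_{P_W\R}\bigl[e^{tf(W,Z)-t^2\sigma^2/2}\bigr]\le1\qquad\text{for all }t\in\mathbb{R}.
\end{equation}
Domain shift is measured by the $(\alpha_1,\alpha_2)$-JS divergence
\begin{equation}
\JS=\alpha_2\KL(P'_Z\|\R)+(1-\alpha_2)\KL(P_Z\|\R).
\end{equation}
Let $Z'\sim P'_Z$ be independent of $(W,Z^M)$. Since the weights $c_i$ sum to one,
\begin{equation}\label{eq:sum}
\gap=\sum_{i=1}^Mc_i\delta_i,\qquad \delta_i=\E[l(W,Z')-l(W,Z_i)]=\E[f(W,Z')-f(W,Z_i)].
\end{equation}
The proof will show that these expectations are finite whenever the following bound is not vacuous.

\begin{theorem}[Jose and Simeone]\label{thm:main}
Suppose that Assumption~\ref{as:1} or Assumption~\ref{as:2} holds. Let $\beta,\alpha_2\in(0,1)$ and $\hat\alpha_2=1/\alpha_2+1/(1-\alpha_2)$. Then every learner satisfies
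\begin{align}
|\gap|\le{}&\frac{\gamma\sigma\sqrt{2\hat\alpha_2}}{\beta M}\sum_{i=1}^{\beta M}\sqrt{\JS+(1-\alpha_2)I(W;Z_i)}\nonumber\\
&+\frac{2(1-\gamma)\sigma}{(1-\beta)M}\sum_{i=\beta M+1}^{M}\sqrt{2\KL(P'_Z\|\R)+I(W;Z_i)}.\label{eq:main}
\end{align}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

The statement in \cite{jose} bounds $\gap$ from above; the absolute value comes at no extra cost. The proof also explains the form of \eqref{eq:main}. For a source sample, $\alpha_2$ is the probability that the coin selects the test sample, and $\hat\alpha_2$ is the variance of the resulting weight $T$. The mutual information has coefficient $1-\alpha_2$ because the selected sample can depend on $W$ only when the coin selects $Z_i$.

Since the proof bounds each $\delta_i$ individually, it also covers training on source data alone.
\begin{corollary}
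If $\beta=1$ and $\alpha_2\in(0,1)$, then under either assumption
\begin{equation}\label{eq:source}
|\gap|\le\frac{\sigma\sqrt{2\hat\alpha_2}}{M}\sum_{i=1}^M\sqrt{\JS+(1-\alpha_2)I(W;Z_i)}.
\end{equation}
\end{corollary}

For a constant learner $W=w$ with $\gamma=\alpha_1=1$, letting $\alpha_2\to0$ in \eqref{eq:main} gives
\[
\bigl|\E_{P'_Z}[l(w,Z)]-\E_{P_Z}[l(w,Z)]\bigr|\le\sqrt{2\sigma^2\KL(P'_Z\|P_Z)}.
\]
Thus, every proof of Theorem~\ref{thm:main} also establishes this classical transportation inequality. The usual proof of this special case, as in \cite{xu}, takes one change of measure and one quadratic polynomial. Appendix~\ref{app:main} obtains the full theorem from the same two steps. Losses with a more general cumulant generating function (CGF) are treated in Appendix~\ref{app:cgf}.

\subsection{Bound on Average Excess Risk}
Empirical weighted risk minimization (EWRM) outputs a minimizer $W$ of $L_t(\cdot|Z^M)$. Let $w^*$ minimize $L_g$, and let $\mathrm{UB}$ denote the right-hand side of \eqref{eq:main} for EWRM, or that of \eqref{eq:source} if $\beta=1$.

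\begin{theorem}[Jose and Simeone]\label{thm:excess}
Under Assumption~\ref{as:2}, for $\beta\in(0,1]$ and $\alpha_2\in(0,1)$, EWRM satisfies
\begin{equation}
\E[L_g(W)]-L_g(w^*)\le\mathrm{UB}+\gamma\sqrt{2\sigma^2\hat\alpha_2\JS}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:excess}.
\end{IEEEproof}

\section{Example}
We check on a binary example that the constant $\hat\alpha_2=\E[T^2]$ cannot be lowered. Fix $\alpha_2\in(0,1)$, and take $\alpha_1=1-\alpha_2$, $\gamma=1$, a constant learner, and $l(w,z)=z$ for $z\in\{0,1\}$. For $0<\epsilon<1/2$, set
\[
P'_Z(1)=\tfrac12+\alpha_1\epsilon,\qquad P_Z(1)=\tfrac12-\alpha_2\epsilon.
\]
Then $\gap=\epsilon$ and $\R$ is uniform. Both assumptions hold with $\sigma^2=1/4$, because $\cosh(t/2)\le e^{t^2/8}$. The KL divergence of a Bernoulli$(\frac12+x)$ distribution from the uniform one is $2x^2+O(x^4)$, so that $\JS=2\alpha_1\alpha_2\epsilon^2+O(\epsilon^4)$. Since $\hat\alpha_2=1/(\alpha_1\alpha_2)$, the right-hand side of \eqref{eq:main} equals $\epsilon+O(\epsilon^3)$. Its ratio to the true gap tends to one as $\epsilon\to0$.

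\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix an index $i$ and $a\in(0,1)$. Put $\hat a=1/a+1/(1-a)$ and
\[
K=a\,\KL(P'_Z\|\R)+(1-a)\bigl[\KL(P_{Z_i}\|\R)+I(W;Z_i)\bigr],
\]
which we may assume finite. Toss a coin independently of $(W,Z^M,Z')$, and set
\[
(T,Z)=\begin{cases}\bigl(1/a,\;Z'\bigr)&\text{with probability }a,\\[2pt] \bigl(-1/(1-a),\;Z_i\bigr)&\text{with probability }1-a.\end{cases}
\]
The density $\rho$ of $(T,W,Z)$ with respect to $Q=P_TP_W\R$ is
\[
\frac{dP'_Z}{d\R}\quad\text{if }T>0,\qquad\qquad \frac{dP_{Z_i}}{d\R}\cdot\frac{dP_{W,Z_i}}{d(P_WP_{Z_i})}\quad\text{if }T<0.
\]
These derivatives exist, and $\log\rho$ is integrable, because $K<\infty$. Writing $f=f(W,Z)$ and averaging over the coin, we have
\begin{equation}\label{eq:three}
\E[Tf]=\delta_i,\qquad \E[T^2]=\hat a,\qquad \E[\log\rho]=K.
\end{equation}
For real $\lambda$, let $X=\lambda Tf-\lambda^2\sigma^2T^2/2-\log\rho$. Then
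\begin{equation}\label{eq:key}
1+\E[X]\;\le\;\E[e^X]\;=\;\E_Q\bigl[\mathbf{1}_{\{\rho>0\}}\,e^{\lambda Tf-\lambda^2\sigma^2T^2/2}\bigr]\;\le\;1.
\end{equation}
The last step is \eqref{eq:mgf} with $t=\lambda T$, as $T$ is independent of $(W,Z)$ under $Q$. (The bound $\E[e^X]\le1$ needs no integrability of $f$. It gives $\E[\max(X,0)]\le1$, which for $\lambda=\pm1$ shows that $Tf$ is integrable. Hence $\delta_i$ and $\E[X]$ are well defined and finite.)

By \eqref{eq:three} and \eqref{eq:key}, we have $\frac12\sigma^2\hat a\lambda^2-\delta_i\lambda+K\ge0$ for all real $\lambda$. The discriminant is therefore nonpositive, that is,
\begin{equation}\label{eq:sample}
|\delta_i|\le\sigma\sqrt{2\hat aK}.
\end{equation}
For a source sample, take $a=\alpha_2$, so that $\hat a=\hat\alpha_2$ and $K=\JS+(1-\alpha_2)I(W;Z_i)$. For a target sample, take $a=1/2$, so that $\hat a=4$ and $2K=2\KL(P'_Z\|\R)+I(W;Z_i)$. Substituting \eqref{eq:sample} into \eqref{eq:sum} gives \eqref{eq:main}, or \eqref{eq:source} when $\beta=1$.\hfill$\blacksquare$

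\section{Proof of Theorem~\ref{thm:excess}}\label{app:excess}
As in \cite{jose}, we start from $L_t(W|Z^M)\le L_t(w^*|Z^M)$, which gives
\[
L_g(W)-L_g(w^*)\le\Delta L(W|Z^M)-\Delta L(w^*|Z^M).
\]
The first gap has mean at most $\mathrm{UB}$. The second is the gap of the constant learner $w^*$, to which Assumption~\ref{as:2} also applies. For this learner, every mutual information term vanishes. Hence \eqref{eq:sample} gives $|\delta_i|\le\sigma\sqrt{2\hat\alpha_2\JS}$ for source samples, whose weights sum to $\gamma$, while $\delta_i=0$ for target samples. Taking expectations completes the proof.\hfill$\blacksquare$

\section{Extension to Loss Functions with Bounded CGF}\label{app:cgf}
\begin{theorem}
Suppose that $\log\E_{P_W\R}[e^{tf(W,Z)}]\le\Psi(t)<\infty$ for $t\in(b_-,b_+)$, where $b_-<0<b_+$. With $a$ and $K$ as in Appendix~\ref{app:main}, and for $0<\lambda<\min\{ab_+,-(1-a)b_-\}$,
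\begin{equation}\label{eq:cgf}
\delta_i\le\frac1\lambda\Bigl[K+a\Psi\Bigl(\frac\lambda a\Bigr)+(1-a)\Psi\Bigl(\frac{-\lambda}{1-a}\Bigr)\Bigr].
\end{equation}
\end{theorem}
\begin{IEEEproof}
Replace $\lambda^2\sigma^2T^2/2$ by $\Psi(\lambda T)$ in the definition of $X$ and in \eqref{eq:key}. This is valid whenever both values of $\lambda T$ lie in $(b_-,b_+)$. Small $\lambda$ of either sign give the integrability of $Tf$. For $\lambda$ in the stated range, we obtain $\lambda\delta_i\le K+\E[\Psi(\lambda T)]$, which is \eqref{eq:cgf}.
\end{IEEEproof}

Take $(a,\lambda)=(\alpha_2,\lambda_1)$ for source samples and $(a,\lambda)=(1/2,\lambda_2/2)$ for target samples. Minimizing each bound over its multiplier and substituting into \eqref{eq:sum} recovers \cite[Thm.~D.1]{jose}.

\end{document}
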